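\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[A sharp step-size threshold for spectral alignment]{A sharp step-size threshold for spectral alignment of stochastic gradient descent}
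\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ben Arous, Gheissari, Huang and Jagannath proved that online stochastic gradient descent (SGD) for classifying a Gaussian mixture in high dimension $d$ aligns with the outlier eigenspaces of the Hessian and gradient matrices. Their error is $O(1/\lambda)$ at signal-to-noise ratio $\lambda$, and they asked how the step size affects it. We show that this order is optimal, and for balanced orthonormal means we locate the step size at which alignment ends. Under weak weight decay, the alignment jumps from $1$ to $0$ as the step size crosses $\gamma_*\lambda^2/d$. The constant $\gamma_*\approx2.26$ is the root of an explicit integral and does not depend on the number of classes. On both sides of the threshold the test error vanishes and the outliers span the class means. A warm-up removes the jump and attains the best possible alignment. For two classes, the effect of the warm-up lasts for exponentially many steps, although the objective is strongly convex.
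\end{abstract}
\maketitle

\section{Introduction}
The Hessian of a classification loss typically has a few outlier eigenvalues, and experiments suggest that training is largely confined to their eigenspace \cite{Sagun,GRD}. Ben Arous, Gheissari, Huang and Jagannath \cite{BGHJ} proved a version of this picture for logistic regression on a mixture of $k$ Gaussians with covariance $I_d/\lambda$. They fix a weight decay $\beta$ and a step size $\delta=c/d$, and take $\lambda$ large. After a burn-in, each class block of the SGD iterate then lies in the top $k$ eigenspace of the corresponding Hessian and gradient blocks, up to an error $O(1/\lambda)$. The step size is hidden in that error, and \cite[Remark 1]{BGHJ} asks for its effect.

The natural tool for this question is the ODE limit for summary statistics of SGD \cite{SaadSolla,BGJ}. The sequel \cite{BGHJ2} expresses the bulk and the outliers through these statistics at every $\lambda$, and works out how the outliers split early in training. Collins-Woodfin and Seroussi \cite{CWS} extend the ODE limit to anisotropic mixtures. They find a step-size threshold for least squares and study unregularized binary logistic regression at long times. Step-size conditions for alignment of the \emph{gradient} are known for quadratic losses \cite{Deng}. Closest to our method is the work of K\"uhn, Thelge and Rosenow \cite{KTR} on power laws in a teacher--student softmax model. They too close the dynamics on two variables by symmetry and reduce the Gaussian integrals to pairs of classes.

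Related effects of large steps are known in other settings. Weight decay causes repeated instabilities in normalized networks \cite{Lobacheva}, full-batch gradient descent on the logistic loss can converge to cycles \cite{Meng}, and warm-up is observed to let networks tolerate larger steps \cite{Kalra}. To our knowledge, however, the range of step sizes over which spectral alignment holds has not been determined.

\subsection{Our contributions}
We work mainly with equal class weights and orthonormal means, the example that \cite{BGHJ} analyzes in most detail. We prove the following.
\begin{enumerate}
\item For weak weight decay, such as $\beta=\lambda^{-2}$, the alignment tends to $1$ below the step size $\gamma_*\lambda^2/d$ and to $0$ above it. Above the threshold SGD still classifies correctly and the outliers still span the means, but the iterate is orthogonal to them (Theorem~\ref{thm:threshold}).
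\item For all values of the parameters, SGD cannot sustain an alignment above $(1+k\beta c/2\lambda)^{-1/2}$. A version of this bound holds for every mixture considered in \cite[Section 2.1]{BGHJ}, so the error $O(1/\lambda)$ is optimal (Theorem~\ref{thm:ceiling}).
\item The bound in (2) is attained below the threshold, and after a warm-up it is also attained above the threshold (Theorem~\ref{thm:attained}). For two classes, the aligned and orthogonal states both last for $e^{\Omega(d)}$ steps (Theorem~\ref{thm:exp}).
\end{enumerate}

\section{Main results}
\subsection{Data model}
Fix $k\ge2$. A sample belongs to class $a\in[k]$ with probability $p_a>0$. It then has label $y=e_a\in\R^k$ and feature $Y=\mu_a+Z$, where $Z\sim\cN(0,I_d/\lambda)$. In the \emph{general model}, the means are linearly independent unit vectors whose Gram matrix does not depend on $d$. Unless we name the general model, \emph{the means are orthonormal and $p_a=1/k$}. Let $\cS$ be the span of the means.

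The parameter $\bx\in\R^{k\times d}$ has rows $x^a$, and the loss is $L=-y\cdot\bx Y+\log\sum_ae^{x^a\cdot Y}$. As in \cite[Section 5]{BGHJ}, online SGD with weight decay $\beta>0$ is
\begin{equation}\label{eq:sgd}
\bx_\ell=(1-\delta\beta)\bx_{\ell-1}-\delta\nabla L(\bx_{\ell-1};y^\ell,Y^\ell),\qquad\delta=c/d,
\end{equation}
with a fresh sample at each step. The rows of $\bx_0$ are independent $\cN(0,I_d/d)$. A \emph{warm-up} replaces $\bx_0$ by the output of $\lfloor T_1d\rfloor$ steps at another step size $c_1/d$, where $T_1$ and $c_1$ do not depend on $d$. Two normalizations of the step size will appear:
\[
\gamma=\frac c{\lambda^2},\qquad\chi=\frac{k\beta c}{2\lambda}.
\]

Let $\nabla^2\widehat R$ and $\widehat G$ be the averages of $\nabla^2L$ and $\nabla L^{\otimes2}$ over $\widetilde M$ independent test samples. A subscript $aa$ denotes the $d\times d$ block belonging to $x^a$, and $E_k(\cdot)$ is the span of the top $k$ eigenvectors.

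\begin{defn}
For a subspace $V$, let $\rho(v,V)=\|P_Vv\|/\|v\|$. The \emph{alignments} at step $\ell$ are the numbers $\rho(x^a_\ell,V)$, where $a\in[k]$ and $V$ is one of $\cS$, $E_k(\nabla^2_{aa}\widehat R(\bx_\ell))$ and $E_k(\widehat G_{aa}(\bx_\ell))$.
\end{defn}

We let $\beta$ and $c$ depend on $\lambda$, but never on $d$. The limit $d\to\infty$ is taken first, as in \cite{BGHJ}.

\begin{defn}\label{def:burn}
An estimate holds \emph{after burn-in} if, for each large $\lambda$, there are $\alpha_0$ and $T_0$ with the following property. If $\widetilde M\ge\alpha_0d$ and $T_f>T_0$ is fixed, then with probability $1-o_d(1)$ the estimate holds for all $\ell\in[T_0/\delta,T_f/\delta]$. A term $o(1)$ in the estimate tends to zero as $\lambda\to\infty$, uniformly in $d$, $\ell$ and $T_f$.
\end{defn}

\subsection{Results and discussion}
For $\theta\in(0,2)$, set
\[
\phi(\theta)=\gamma\theta(2-\theta),\qquad W(\theta)=\frac{\theta}{\sin(\pi\theta/2)}.
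\]
For $\gamma\ge2$, let $\theta_0=1-\sqrt{1-1/\gamma}$ and $\theta_\pm=1\pm\sqrt{1-2/\gamma}$, so that $\phi(\theta_0)=1$ and $\phi(\theta_\pm)=2$. Define
\begin{equation}\label{eq:J}
J(\gamma)=\int_{\theta_0}^{\theta_+}W(\theta)\big(2-\phi(\theta)\big)\,d\theta.
\end{equation}
By Lemma~\ref{lem:J}, $J$ has a unique zero $\gamma_*>2$. Numerical quadrature gives $\gamma_*\approx2.26$; the proofs do not use this value. We consider weight decay satisfying
\begin{equation}\label{eq:weak}
\beta\to0\quad\text{and}\quad\log^3(1/\beta)=o(\lambda)\qquad\text{as }\lambda\to\infty,
\end{equation}
for instance any negative power of $\lambda$.

\begin{thm}\label{thm:threshold}
Assume \eqref{eq:weak}, and let $\delta=\gamma\lambda^2/d$ with $\gamma>0$ fixed. The following hold after burn-in.
\begin{enumerate}
\item If $\gamma<\gamma_*$, all alignments equal $(1+\chi)^{-1/2}+o(1)$. This is $1-o(1)$ when $\lambda\beta\to0$.
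\item If $\gamma>\gamma_*$, all alignments are $o(1)$.
\item In both cases, the probability of misclassifying a fresh sample is $o(1)$. In each of the blocks $\nabla^2_{aa}\widehat R(\bx_\ell)$ and $\widehat G_{aa}(\bx_\ell)$, the ratio of the $(k+1)$-st largest eigenvalue to the $k$-th is $o(1)$, and $\|P_{E_k}-P_{\cS}\|=o(1)$.
\end{enumerate}
\end{thm}

One message of \cite{BGHJ} is that alignment does not require successful classification. Theorem~\ref{thm:threshold} shows that successful classification does not imply alignment, even when the outliers are well separated and point in the right directions.

The next result identifies a second obstruction, which is present at every $\lambda$.

\begin{thm}\label{thm:ceiling}
Let $\lambda,\beta,c>0$ be arbitrary, and allow any warm-up. For all $\varepsilon,T_0>0$ there is $T\ge T_0$ such that, with probability $1-o_d(1)$, at step $\ell=\lfloor T/\delta\rfloor$,
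\[
\max_a\rho(x_\ell^a,\cS)\le(1+\chi)^{-1/2}+\varepsilon.
\]
In the general model, the same holds with $\min_a$ in place of $\max_a$ and $c\beta^2/(1+2\lambda\beta)$ in place of $\chi$.
\end{thm}

For fixed $\beta$ and $c$, the error $O(1/\lambda)$ in \cite[Theorem 2.4(1)]{BGHJ} is therefore of optimal order for every mixture. For orthonormal means the constant is also exact.

\begin{thm}\label{thm:attained}
Suppose that one of the following holds:
\begin{enumerate}
\item $\beta$ is fixed and $c=o(\lambda^2)$;
\item \eqref{eq:weak} holds, $\chi=O(1)$, and SGD is given a long enough warm-up at step size $\lambda^2/d$.
\end{enumerate}
Then after burn-in, $\rho(x^a_\ell,\cS)^{-2}-1=(1+o(1))\chi$ for every $a$, and all alignments equal $(1+\chi)^{-1/2}+o(1)$.
\end{thm}

A warm-up thus raises the scale of admissible step sizes from $\lambda^2/d$ to $\lambda/(\beta d)$, and by Theorem~\ref{thm:ceiling} it can do no better. Since the objective is strongly convex, one might expect SGD to forget quickly whether it was warmed up. This is false.

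\begin{thm}\label{thm:exp}
Let $k=2$. In Theorems~\ref{thm:threshold} and~\ref{thm:attained}, the range of steps in Definition~\ref{def:burn} can be replaced by $[T_0/\delta,e^{\zeta d}]$ for some $\zeta=\zeta(\lambda)>0$.
\end{thm}

In particular, take $k=2$, $\beta=\lambda^{-2}$, $\gamma>\gamma_*$ and $\lambda$ large. Runs of the same Markov chain \eqref{eq:sgd}, started with and without warm-up, are at total variation distance $1-o_d(1)$ after $e^{\zeta d}$ steps. The usual contraction argument for strongly convex SGD \cite{DDB} requires $\delta$ to be at most of order $\lambda/d$, and so does not apply.

\begin{rem}
The sharp threshold is proved for balanced orthonormal means, and we do not treat $\gamma=\gamma_*$. For $k\ge3$ our results cover the same time horizons as \cite{BGHJ}, and we make no claim about longer ones.
\end{rem}

\subsection{Outline and ideas of proof}
The dynamics closes on the mean margin $m$ and the variance $q$ of the logits. The useful coordinates are $\theta=m/q$ and $h=m^2/4q$. The second of these is the exponent of the test error.
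\begin{enumerate}
\item In Section~\ref{sec:pop} we estimate the Gaussian integrals that drive the dynamics. We also show that the population outliers span $\cS$ whenever $m+q=o(\lambda)$.
\item In Section~\ref{sec:sgd} we analyze the planar ODE. A fast initial phase brings $\theta$ to $\theta_0$. Weight decay then increases $\theta$ and leaves $h$ unchanged. Meanwhile, gradient steps increase $h$ when $\phi(\theta)<2$ and decrease it when $\phi(\theta)>2$. The integral $J$ compares the gain on $[\theta_0,\theta_-]$ with the loss on $[\theta_-,\theta_+]$. If $J>0$, the trajectory gets through and $q$ collapses. If $J<0$, mistakes become frequent enough to push $\theta$ back, and the iterate stays dominated by noise.
\item In Sections~\ref{sec:main} and~\ref{sec:exp} we transfer these conclusions to SGD and the empirical matrices.
\end{enumerate}
The equation $\phi=2$ for a noise-dominated fixed point is solvable once $\gamma\ge2$, so a fixed point analysis would suggest the wrong threshold. The condition $J=0$ is instead of the entry--exit type familiar from slow--fast systems \cite{DMS}. We prove it directly, using barriers.

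\subsection{Global notation}
Asymptotic notation refers to $\lambda\to\infty$ unless stated otherwise, and is uniform over the region under discussion. Constants $C$ depend only on $k$ and on quantities declared to be fixed. We write $\sigma(u)=1/(1+e^{-u})$ and $P=I_k-\frac1k\mathbf1\mathbf1^\top$. The softmax of the logits is $\bpi=(\pi_1,\dots,\pi_k)$, while a plain $\pi$ is the usual constant.

\section{Analysis of the population matrices}\label{sec:pop}
\subsection{Preliminary calculations and notation}
In the general model, let $X$ be the $k\times k$ matrix of coordinates of the rows of $\bx P_\cS$ in an orthonormal basis of $\cS$. Let $R=\bx(I-P_\cS)\bx^\top$. Given class $j$, the logits $\bx Y$ are Gaussian with mean $X\mu_j$ and covariance $(XX^\top+R)/\lambda$. Hence the matrices
\[
\cA=\E[(y-\bpi)\otimes\mu_y],\qquad\cG=\E[(y-\bpi)^{\otimes2}],\qquad\cH=\E[\diag\bpi-\bpi^{\otimes2}]
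\]
are functions of $(X,R)$. They are locally Lipschitz by Gaussian interpolation, since the integrands have bounded derivatives.

For orthonormal means, take the means as the basis. Call $\bx$ \emph{symmetric} if $X=mP$ and $R=rP+r_0(I-P)$, with $m\ge0$ and $r>0$. At such a point,
\begin{equation}\label{eq:rho}
\rho(x^a,\cS)^2=\frac{m^2}{m^2+r+r_0/(k-1)}.
\end{equation}
The softmax ignores a common shift of the logits. So, given class $1$, $\bpi$ has the law of the softmax of
\[
z=me_1+\sqrt q\,\xi,\qquad q=\frac{m^2+r}\lambda,\qquad\xi\sim\cN(0,I_k).
\]
Write $\E_1$ for expectation under this law, and define functions of $(m,q)$ by
\[
A=\E_1[1-\pi_1],\qquad B=\E_1\|e_1-\bpi\|^2,\qquad H=\E_1[1-\|\bpi\|^2].
\]
The matrices $\cA,\cG,\cH$ commute with permutations, annihilate $\mathbf1$, and have traces $A,B,H$. They therefore equal $A,B,H$ times $P/(k-1)$. Expanding the square and applying Cauchy--Schwarz gives
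\begin{equation}\label{eq:ABH}
B+H=2A,\qquad B\ge\tfrac k{k-1}A^2.
\end{equation}

Let $u=z_1-z_2\sim\cN(m,2q)$. Then $\pi_2\le\sigma(-u)\le1-\pi_1$, and $\sigma(-u)\le e^{-su}$ for $s\in[0,1]$. Since $u\le m$ with probability $1/2$, we obtain
\begin{equation}\label{eq:crude}
\tfrac14e^{-m}\le A\le ke^{-sm+s^2q},\qquad B\le2k^2e^{-2m+4q}.
\end{equation}

\subsection{Asymptotics at large margin}
From now on, $\theta=m/q$ and $h=m^2/4q=m\theta/4$.

\begin{lem}\label{lem:asym}
Fix $K>1$ and let $m\to\infty$. Uniformly for $\theta\in[1/K,K]$, we have $B/A=(2-\theta)_++o(1)$. Uniformly for $\theta\in[1/K,2-1/K]$,
\[
A=(1+o(1))\,\frac{(k-1)\sqrt\pi}4\,\frac{e^{-h}}{\sqrt h}\,W(\theta).
\]
\end{lem}

\begin{proof}
With $S=\pi_1+\pi_2$, we have $\pi_1=S\sigma(u)$ and $\pi_2=S\sigma(-u)$. Moreover,
\[
1\ge S\ge\Big(1+\sum_{j\ge3}e^{z_j-(z_1+z_2)/2}\Big)^{-1}.
\]
The right side is independent of $u$. It tends to $1$ in probability, because each exponent has mean $-m/2$ and variance $O(m)$. By symmetry, $A=(k-1)\E_1\pi_2$ and $B=(k-1)\E_1[\pi_2-\pi_1\pi_2+\pi_2^2]$. Setting $I_n=\E_1\sigma(-u)^n$ for $n=1,2$, we get
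\[
A=(1+o(1))(k-1)I_1,\qquad B/A=2I_2/I_1+o(1).
\]
Writing out the density of $u$,
\[
I_n=\frac{\theta e^{-h}}{4\sqrt{\pi h}}\int_\R\sigma(-u)^ne^{\theta u/2-u^2/4q}\,du.
\]
By dominated convergence, the integral tends to $\Gamma(\theta/2)\Gamma(n-\theta/2)$, uniformly on compact subsets of $(0,2)$. This limit is $\pi/\sin(\pi\theta/2)$ for $n=1$, and $1-\theta/2$ times that for $n=2$. This proves both claims on such subsets.

Finally, at fixed $q$, the ratio $I_2/I_1$ is the mean of the decreasing function $\sigma(-u)$ in an exponential family with natural parameter $\theta/2$. It is therefore decreasing in $\theta$. For any $\varepsilon>0$, it is thus at most $\varepsilon/2+o(1)$ when $\theta\ge2-\varepsilon$.
\end{proof}

\subsection{The outlier eigenspaces}
The $aa$ blocks of the population Hessian and gradient matrices are $\E[DY^{\otimes2}]$, with $D=\pi_a(1-\pi_a)$ and $D=(y_a-\pi_a)^2$ respectively. In either case, let $\bar D=\E D$, and let $D_j$ be the mean of $D$ given class $j$.

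\begin{lem}\label{lem:outliers}
At a symmetric point, $\min_jD_j\ge\bar D/k^2$ and $\log(2/\bar D)\le C(1+m+q)$. At every point $\bx$,
\[
\Big\|\E[DY^{\otimes2}]-\frac1k\sum_jD_j\mu_j^{\otimes2}\Big\|\le(2\kappa+\kappa^2)\bar D,\qquad\text{where }\kappa^2=\frac4\lambda\log\frac2{\bar D}.
\]
\end{lem}

\begin{proof}
Consider a symmetric point and $j\ne a$. For the Hessian, $D_a=(k-1)\E_1\pi_1\pi_2$ and $D_j=\E_1\pi_1\pi_2+(k-2)\E_1\pi_2\pi_3$. The density of $z$, minus its value with $z_1$ and $z_3$ exchanged, is a nonnegative multiple of $z_1-z_3$. Hence $\E_1[\pi_2(\pi_1-\pi_3)]\ge0$, and $1\le D_a/D_j\le k-1$. For the gradient matrix, $D_a=\E_1(\sum_{i\ge2}\pi_i)^2$ and $D_j=\E_1\pi_2^2$, so $1\le D_a/D_j\le(k-1)^2$. On the event $\|\xi\|_\infty\le1$, every $\pi_i$ is at least $e^{-m-2\sqrt q}/k$. This gives the lower bound on $\bar D$.

Now let $\bx$ be arbitrary, let $v$ be a unit vector, and put $g=\sqrt\lambda\,v\cdot Z$. Apply Jensen's inequality under the probability measure with density $D/\bar D$. Since $D\le1$,
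\[
\exp\big(\E[Dg^2]/4\bar D\big)\le\E[e^{g^2/4}]/\bar D\le2/\bar D.
\]
Thus $\E[D(v\cdot Z)^2]\le\kappa^2\bar D$. Expand $(v\cdot\mu_y+v\cdot Z)^2$ and bound the cross term by Cauchy--Schwarz.
\end{proof}

\section{Analysis of the SGD trajectories}\label{sec:sgd}
\subsection{The effective dynamics}
In the general model, the limiting ODE is
\begin{equation}\label{eq:full}
\dot X=\cA-\Omega X,\qquad\dot R=\frac c\lambda\cG-\Omega R-R\Omega,\qquad\Omega=\beta I+\frac{\cH}\lambda.
\end{equation}
Its solutions keep $R\succeq0$. They are bounded, because $\cA$ and $\cG$ are bounded and $\Omega\succeq\beta I$. Convergence to an ODE is due to \cite{BGJ} and \cite[Theorem 5.7]{BGHJ}. We include the short derivation, since we need the exact coefficients and an exponential probability bound.

\begin{lem}\label{lem:track}
Fix $\lambda,\beta,c,T,\varepsilon>0$ and a compact set of initial values of $(X,R)$. There is $\zeta>0$ such that the following holds for large $d$, from any starting point with statistics in that set. With probability at least $1-e^{-2\zeta d}$, for all $\ell\le T/\delta$, the statistics of $\bx_\ell$ are within $\varepsilon$ of the corresponding solution of \eqref{eq:full} at time $\ell\delta$.
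\end{lem}

\begin{proof}
One step adds $\delta[(y-\bpi)\otimes Y-\beta\bx]$ to $\bx$. Gaussian integration by parts gives $\E[(y-\bpi)\otimes Z]=-\cH\bx/\lambda$. Up to terms of mean $O(\delta^2)$, the second-order part of the increment of $R$ is $\delta^2\|(I-P_\cS)Z\|^2(y-\bpi)^{\otimes2}$. Here $\delta\|(I-P_\cS)Z\|^2\to c/\lambda$ in $L^1$.

So, on compact sets of statistics, the increment of $(X,R)$ is $\delta$ times a vector whose conditional mean is the right side of \eqref{eq:full} plus $o_d(1)$. Its conditional sub-exponential norm is bounded in $d$. Stop the process when it leaves a large ball. By the maximal Bernstein inequality for martingales, the accumulated noise over $T/\delta$ steps exceeds any fixed level with probability $e^{-\Omega(d)}$. Gr\"onwall's inequality completes the proof.
\end{proof}

Return to orthonormal means. The initial statistics converge in probability to $(0,I)$. From there the solution stays symmetric, with $r_0=e^{-2\beta t}$. Measure time in units of $k-1$ and set $b=(k-1)\beta$. Then \eqref{eq:full} becomes
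\begin{equation}\label{eq:planar}
\dot m=A-\omega m,\qquad\dot r=\frac c\lambda B-2\omega r,\qquad\omega=b+\frac H\lambda.
\end{equation}
We call the solution with $(m,r)(0)=(0,1)$ the \emph{standard solution}. Since $B\le2A$, the function $f=r/\lambda-2\gamma m$ satisfies $\dot f\le-\omega f$. The standard solution therefore obeys
\begin{equation}\label{eq:apriori}
q\le2\gamma m+(1+m^2)/\lambda\qquad\text{at all times.}
\end{equation}

A \emph{trap} is a compact subset of $\{m,r>0\}$, defined by finitely many smooth inequalities $f_i\le0$, such that $\dot f_i<0$ at each of its points with $f_i=0$. At all positive times, the flow maps a trap into its interior. The rest of this section proves three propositions.

\begin{prop}\label{prop:threshold}
Assume \eqref{eq:weak}, fix $\gamma$, and let $\Lambda=\log(1/b)$. For large $\lambda$, the standard solution behaves as follows.
\begin{enumerate}
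\item If $\gamma<\gamma_*$, then $q\le C/\Lambda$ at all large times.
\item If $\gamma>\gamma_*$, it enters a trap on which $m+q\le C\Lambda$, $A=o(1)$ and $m^2/(m^2+r)\le4\Lambda/\lambda$.
\end{enumerate}
\end{prop}

Let $A_0(m)=(k-1)/(e^m+k-1)$ be the value of $A$ at $q=0$, and let $m_\star$ solve $A_0(m_\star)=bm_\star$.

\begin{prop}\label{prop:aligned}
Suppose that $\beta=O(1)$ and $(1+\chi)m_\star^2=o(\lambda)$. Consider a solution of \eqref{eq:planar} which either has $\limsup_{t\to\infty}q=o(1)$, or starts with $q+|m-m_\star|=o(1)$. For large $\lambda$, it enters a trap on which
\[
m=m_\star+o(1),\qquad r=(1+o(1))\chi m^2,\qquad q=o(1),\qquad A=(1+o(1))bm_\star.
\]
\end{prop}

\begin{prop}\label{prop:ceiling}
For all $\lambda,\beta,c>0$, every solution of \eqref{eq:planar} has $\limsup_{t\to\infty}r/m^2\ge\chi$. In the general model, every solution of \eqref{eq:full} has $\limsup_{t\to\infty}\Tr R/\|X\|_F^2\ge c\beta^2/(1+2\lambda\beta)$.
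\end{prop}

\subsection{Locating the threshold}
\begin{lem}\label{lem:J}
There is $\gamma_*>2$ such that $J>0$ on $[2,\gamma_*)$ and $J<0$ on $(\gamma_*,\infty)$.
\end{lem}

\begin{proof}
The function $J$ is continuous, and $J(2)>0$ because then $2-\phi=2(1-\theta)^2$. For $\gamma>2$ we have $[\frac12,1]\subset[\theta_0,\theta_+]$ and $|d\theta_0/d\gamma|\le\frac14$. Also, $W$ is increasing and at least $2/\pi$. Therefore
\[
\frac{dJ}{d\gamma}=W(\theta_0)\Big|\frac{d\theta_0}{d\gamma}\Big|-\int_{\theta_0}^{\theta_+}W(\theta)\,\theta(2-\theta)\,d\theta\le W(\theta_0)\Big(\frac14-\frac{11}{24}\Big)\le-\frac5{12\pi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
By \eqref{eq:weak}, $\Lambda\to\infty$ and $\Lambda^3=o(\lambda)$. A prime denotes the derivative in the slow time $bt$, and $\partial$ the derivative in $\theta$. For $m>0$, put
\[
\nu=\frac A{bm},\qquad\psi=\theta\Big(\frac{\gamma B}A+\frac{2m}\lambda\Big).
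\]
From \eqref{eq:planar}, $\dot q/q=\psi A/m-2\omega$. Also $H/(\lambda b)\le2\nu m/\lambda$ by \eqref{eq:ABH}. So, wherever $m=O(\Lambda)$,
\begin{equation}\label{eq:slow}
\frac{m'}m=\nu(1+o(1))-1,\qquad\frac{\theta'}\theta=1+\nu(1-\psi+o(1)),\qquad\frac{h'}h=\nu(2-\psi).
\end{equation}

\smallskip\noindent\emph{Step 1: the margin is of order $\Lambda$.}
Let $C_0=2+12\gamma$. When $1\le m\le C_0\Lambda$, \eqref{eq:apriori} gives $\theta\ge1/(3\gamma)$. Taking $s=2/C_0$ in \eqref{eq:crude} shows that
\begin{equation}\label{eq:Asmall}
A\le ke^{-m/C_0}\qquad\text{whenever }\theta\ge1/(3\gamma).
\end{equation}
At $m=C_0\Lambda$ we would have $\dot m\le kb-bm<0$, so $m<C_0\Lambda$ at all times. On the other hand, for $0<m\le\Lambda/2$ and any $q$, \eqref{eq:crude} gives $\nu\ge e^{\Lambda/2}/(2\Lambda)\to\infty$, so $m'>0$. Thus $m$ increases until it reaches $\Lambda/2$ at a finite time $t_0$, and it stays above $\Lambda/2$ afterwards.

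Fix $\epsilon=\min\{1,1/(8\gamma)\}$ and let
\[
\cD=\big\{\sqrt\Lambda\le m\le C_0\Lambda,\quad1/(3\gamma)\le\theta\le2-\epsilon\big\}.
\]
At each time $t\ge t_0$, the solution is in $\cD$ or has $\theta>2-\epsilon$. By Lemma~\ref{lem:asym}, $\psi=\phi(\theta)+o(1)$ on $\cD$.

\smallskip\noindent\emph{Step 2: if the solution is outside $\cD$ at some time $t\ge t_0$, then conclusion (1) holds.}
Let $\Lambda/2\le m\le C_0\Lambda$. For $2-\epsilon\le\theta\le8$, Lemma~\ref{lem:asym} gives $\psi\le2\gamma\epsilon+o(1)\le\frac12$. For $8\le\theta\le\Lambda^2$, \eqref{eq:crude} gives $B/A\le8k^2e^{-m/2}$, so
\[
\psi\le C\Lambda^2e^{-\Lambda/4}+C\Lambda^3/\lambda=o(1).
\]
In both ranges, \eqref{eq:slow} gives $\theta'\ge\theta$. Hence $\theta\ge\Lambda^2$ at all large times, and then $q\le C_0/\Lambda$.

This settles the case $\gamma<2$. Indeed, on $\cD$ we then have $h'/h\ge\nu(2-\gamma)/2>0$, so the solution cannot stay in this compact set forever. From now on, $\gamma\ge2$.

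\smallskip\noindent\emph{Step 3: $\theta(t_0)=\theta_0+o(1)$.}
We first show that $\theta\le1$ up to time $t_0$. For a uniform label $y$, the posterior law of $y$ given $z=my+\sqrt q\,\xi$ is the softmax of $\theta z$. At $\theta=1$ this is $\bpi$, so $\E_1\pi_1=\E_1\|\bpi\|^2$; this is the Nishimori identity. It gives $H=A=B$, and hence $\psi\ge\gamma\ge2$. Since $\nu\to\infty$ for $m\le\Lambda/2$, \eqref{eq:slow} gives $\theta'<0$ at $\theta=1$. As $\theta(0)=0$, the claim follows.

While $m$ increases from $\sqrt\Lambda$ to $\Lambda/2$, the solution is therefore in $\cD$, and
\[
\frac{d\log\theta}{d\log m}=1-\phi(\theta)+o(1).
\]
The function $1-\phi$ is strictly decreasing on $[0,1]$ and vanishes at $\theta_0>1/(2\gamma)$. The range of $\log m$ has length tending to infinity. Hence $\theta(t_0)\to\theta_0$.

\smallskip\noindent\emph{Step 4: an approximate first integral.}
Define
\[
F=\frac{16\,b}{(k-1)\sqrt\pi}\sqrt h\,e^h,\qquad U(\theta)=\int_{\theta_0}^\theta W(s)(2-\phi(s))\,ds.
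\]
Since $h(t_0)\le\Lambda/8$, we have $F(t_0)=o(1)$. The function $U$ increases on $(0,\theta_-]$, decreases on $[\theta_-,\theta_+]$ and increases on $[\theta_+,2)$. It satisfies $U(\theta_0)=0$ and $U(\theta_+)=J(\gamma)$. On $\cD$, Lemma~\ref{lem:asym} gives $\nu F=(4+o(1))W(\theta)/m$, so
\begin{equation}\label{eq:F}
F'=(h+\tfrac12)\,\nu F\,(2-\psi)=\theta\,\partial U(\theta)+o(1).
\end{equation}
For any fixed $\eta'>0$ and large $\lambda$, \eqref{eq:slow} gives three facts on $\cD$.
\begin{itemize}
\item[(a)] If $\theta\le\theta_0-\eta'$, then $\theta'\ge\theta$, because $\phi<1$ there.
\item[(b)] If $\theta_0+\eta'\le\theta\le\theta_+$, then $\theta'\le\theta$, because $\phi>1$ there.
\item[(c)] If $F\ge\eta'$, then $\theta'=\theta+o(1)$, because $\nu=O(1/m)$ there.
\end{itemize}
Our barriers are $U_\pm(\theta)=U(\theta)\pm\eta\theta$, for a small fixed $\eta>0$. By \eqref{eq:F},
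\begin{equation}\label{eq:barrier}
\big(F-U_\pm(\theta)\big)'=(\theta-\theta')\,\partial U_\pm(\theta)\mp\eta\theta+o(1)\qquad\text{on }\cD.
\end{equation}

\smallskip\noindent\emph{Step 5: escape for $2\le\gamma<\gamma_*$.}
Here $J>0$, so $U>0$ on $(\theta_0,2)$. Fix $\theta_2\in(\theta_0,\theta_-)$. Choose $\eta$ so small that
\[
\partial U_->0\ \text{ on }[1/(3\gamma),\theta_2],\qquad F_*:=\min_{[\theta_2,\,2-\epsilon]}U_->0.
\]
Since $U_-(\theta_0)<0$, the function $U_-$ has exactly one zero $\theta_1$ in $[1/(3\gamma),2-\epsilon]$, and $\theta_0<\theta_1<\theta_2$.

Suppose the solution stays in $\cD$ for all $t\ge t_0$. By Step 3, $F>0>U_-(\theta)$ at time $t_0$. At a point with $F=U_-(\theta)$ we must have $\theta>\theta_1$, since $F>0$. If $\theta\le\theta_2$, the first term on the right of \eqref{eq:barrier} is nonnegative by (b). If $\theta\ge\theta_2$, it is $o(1)$ by (c). Either way $(F-U_-)'>0$. So $F>U_-(\theta)$ for all $t\ge t_0$.

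It follows that $F\le F_*$ forces $\theta<\theta_2$, and then $F'\ge1/C$ by \eqref{eq:F}. Hence $F\ge F_*$ at all large times. Now (c) gives $\theta'\ge\theta/2$ at all large times, which is impossible in $\cD$. By Step 2, this proves (1).

\smallskip\noindent\emph{Step 6: a trap for $\gamma>\gamma_*$.}
Here $J<0$, so the first zero of $U$ to the right of $\theta_0$ lies in $(\theta_-,\theta_+)$ and is simple. For small $\eta$, there are therefore $\underline\theta\in(1/(3\gamma),\theta_0)$ and $\bar\theta\in(\theta_-,\theta_+)$ such that
\[
U_+>0\ \text{ on }[\underline\theta,\bar\theta),\qquad U_+(\bar\theta)=0,\qquad\partial U_+(\bar\theta)<0.
\]
Let
\[
\cK=\big\{m\ge\Lambda/2,\quad\underline\theta\le\theta\le\bar\theta,\quad F\le U_+(\theta)\big\}.
\]
By Steps 3 and 4, the solution is in $\cK$ at time $t_0$. On $\cK$ we have $F\le C$, so $h\le\Lambda$ and $m=4h/\theta\le12\gamma\Lambda$. Since $\theta_+\le2-1/\gamma$, it follows that $\cK$ is a compact subset of $\cD$. On it, $m+q\le C\Lambda$ and $m^2/(m^2+r)=4h/\lambda\le4\Lambda/\lambda$, while $A=o(1)$ by \eqref{eq:Asmall}.

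It remains to check the faces of $\cK$. The face $\theta=\bar\theta$ is empty, because $F>0$. The vector field points strictly inward on $m=\Lambda/2$ by Step 1, and on $\theta=\underline\theta$ by (a). Consider the face $F=U_+(\theta)$. In a fixed neighborhood of $\bar\theta$ we have $\partial U_+<0$, so the first term on the right of \eqref{eq:barrier} is nonpositive by (b). Outside that neighborhood, $F=U_+(\theta)$ is bounded below, so the term is $o(1)$ by (c). Thus $(F-U_+)'<0$ on this face, and $\cK$ is a trap.
\end{proof}

\subsection{The aligned state}
\begin{proof}[Proof of Proposition~\ref{prop:aligned}]
Note that $m_\star\ge1/C$, since $b=O(1)$. Let $r_\star=\chi m_\star^2$. Choose $\eta=o(1)$, larger than the $o(1)$ term in the hypothesis, such that $m_\star^2+r_\star=o(\eta\lambda)$. We work in the region $q\le2\eta$, where $m\le\sqrt{2\eta\lambda}=o(\lambda)$.

Setting $q$ to zero in $z$ changes each $\pi_j$ by a factor of at most $e^{2\sqrt q\|\xi\|_\infty}$. So, uniformly in this region,
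\[
A=(1+o(1))A_0(m),\qquad B=(1+o(1))\tfrac k{k-1}A_0(m)^2,\qquad\dot m=(1+o(1))A_0(m)-bm.
\]
The derivative of $\log A_0$ lies in $[-1,-1/k]$. Hence there is $\eta_1=o(1)$, with $\eta_1\ge\eta$, such that $(m-m_\star)\dot m<0$ whenever $|m-m_\star|\ge\eta_1$.

When $|m-m_\star|\le\eta_1$, we have $A=(1+o(1))bm_\star$, and so $\omega=(1+o(1))b$ by \eqref{eq:ABH}. Since $\frac{ck}{\lambda(k-1)}=2\chi/b$, this gives
\[
\dot r=2b\big[(1+o(1))r_\star-(1+o(1))r\big].
\]
Hence there is $\eta_2=o(1)$ such that, for these $m$, we have $(r-r_\star)\dot r<0$ whenever $|r/r_\star-1|\ge\eta_2$.

The rectangle $\{|m-m_\star|\le\eta_1,\ |r/r_\star-1|\le\eta_2\}$ is therefore a trap with the stated properties. By compactness, any solution that stays in $\{q\le2\eta\}$ enters it, first in $m$ and then in $r$. This covers the first hypothesis. Under the second, the solution starts in $\{|m-m_\star|\le\eta_1,\ r\le\eta\lambda\}$. That set lies in $\{q\le2\eta\}$ and is invariant, by the same two sign conditions.
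\end{proof}

\subsection{The upper bound on alignment}
\begin{proof}[Proof of Proposition~\ref{prop:ceiling}]
By \eqref{eq:ABH}, $cB/\lambda\ge2\chi A^2/b$. Maximizing over $A$ in the second inequality below, we get
\[
\frac d{dt}\log\frac{m^4}r\le\frac{4A}m-\frac{2\chi A^2}{br}-2b\le2b\Big(\frac r{\chi m^2}-1\Big).
\]
If $\limsup r/m^2<\chi$, then $m^4/r\to0$. But $r$ is bounded, and $\dot m\ge\frac14e^{-m}-(b+1/\lambda)m$ gives $\liminf m>0$. This is a contradiction.

In the general model, let $N=\|X\|_F^2$. Jensen's inequality gives $\|\cA\|_F^2\le\Tr\cG$, and we have $0\preceq\cH\preceq\frac12I$. Therefore
\[
\dot N\le2\|\cA\|_F\sqrt N-2\beta N\le\frac{\Tr\cG}\beta-\beta N,\qquad\Tr\dot R\ge\frac c\lambda\Tr\cG-\Big(2\beta+\frac1\lambda\Big)\Tr R.
\]
Integrate over $[0,T]$. Up to terms bounded in $T$, we obtain $\int N\le\beta^{-2}\int\Tr\cG$ and $\int\Tr R\ge c(1+2\lambda\beta)^{-1}\int\Tr\cG$. The solution is bounded, and $\Tr\cG$ is positive and continuous, so $\int_0^T\Tr\cG\to\infty$. The claim follows.
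\end{proof}

\section{Proofs of main theorems}\label{sec:main}
We use the concentration bound of \cite[Theorem 6.1]{BGHJ}. There is $C=C(k)$ such that the following holds for $\lambda\ge1$, $\widetilde M=\alpha d$, $s\in(0,1]$ and any fixed $\bx$. Each of $\nabla^2\widehat R(\bx)$ and $\widehat G(\bx)$ differs from its mean by more than $s$ in operator norm with probability at most $\exp(-(\alpha s^2/C-C)d)$.

\begin{lem}\label{lem:transfer}
Let $\cK$ be a trap on which $m+q=o(\lambda)$. For large $\lambda$, there are $\alpha_0$ and a neighborhood $\cU$ of $\{(mP,rP):(m,r)\in\cK\}$ with the following property. If $\widetilde M\ge\alpha_0d$, then with probability $1-o_d(1)$, the spectral claims in Theorem~\ref{thm:threshold}(3) hold at every step $\ell\le e^d$ whose statistics lie in $\cU$. At these steps, each alignment of $x^a_\ell$ equals $\rho(x_\ell^a,\cS)+o(1)$.
\end{lem}

\begin{proof}
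The $D_j$ are continuous in $(X,R)$. By Lemma~\ref{lem:outliers}, we can choose $\cU$ so that $\min_jD_j\ge\bar D/(2k^2)$ and $\kappa=o(1)$ on it. Take $s=\lambda^{-1}\inf_{\cU}\bar D>0$, minimized over the finitely many choices of $D$. Take $\alpha_0$ so large that the probability in the concentration bound is at most $e^{-2d}$.

The test data are independent of the trajectory, so we may take a union bound over $\ell\le e^d$. At the steps in question, each empirical block is then within $o(\bar D)$ of $\frac1k\sum_jD_j\mu_j^{\otimes2}$. This matrix has range $\cS$, and its nonzero eigenvalues are at least $\bar D/(2k^3)$. Weyl's inequality and the Davis--Kahan theorem give the claims.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:threshold} and~\ref{thm:attained}]
In each case the limiting trajectory enters a trap $\cK$. Note that $m_\star\le\Lambda$ under \eqref{eq:weak}, for large $\lambda$.
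\begin{itemize}
\item For $\gamma>\gamma_*$, take the trap of Proposition~\ref{prop:threshold}(2).
\item For $\gamma<\gamma_*$, we have $(1+\chi)m_\star^2\le\Lambda^2+C\lambda\beta\Lambda^2=o(\lambda)$. By Proposition~\ref{prop:threshold}(1), Proposition~\ref{prop:aligned} applies.
\item For fixed $\beta$ and $c=o(\lambda^2)$, we have $\chi=o(\lambda)$ and $m\le1/b$. By \eqref{eq:apriori}, $q=o(1)$ at all times, so Proposition~\ref{prop:aligned} applies.
\item The warm-up has $\gamma=1<\gamma_*$. If it is long enough, then by the second case it ends with $q+|m-m_\star|=o(1)$. Since $m_\star$ does not depend on $c$, and $\chi=O(1)$, Proposition~\ref{prop:aligned} applies at the final step size.
\end{itemize}
By \eqref{eq:rho}, the claimed estimates for $\rho(x^a,\cS)$ hold at the points $(mP,rP)$ with $(m,r)\in\cK$. A misclassified sample gives softmax weight at most $\frac12$ to its own class, so the test error is at most $2\E[1-y\cdot\bpi]$. At these points this equals $2A$, which is $o(1)$ in the setting of Theorem~\ref{thm:threshold}.

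By continuity, we can shrink the neighborhood $\cU$ of Lemma~\ref{lem:transfer} so that the same estimates hold on it. Since $r_0\to0$, Lemma~\ref{lem:track} shows that the statistics of SGD lie in $\cU$ after burn-in. When there is a warm-up, we apply that lemma once for each step size. Lemma~\ref{lem:transfer} gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
A warm-up only changes the initial condition of the limiting ODE, and for orthonormal means it preserves symmetry. The first claim follows from Proposition~\ref{prop:ceiling}, \eqref{eq:rho} and Lemma~\ref{lem:track}. For the general model, use $\min_a\rho(x^a,\cS)^2\le\|X\|_F^2/(\|X\|_F^2+\Tr R)$ in place of \eqref{eq:rho}.
\end{proof}

\section{Extension to exponentially long times}\label{sec:exp}
Over long times we must control fluctuations away from the symmetric points. For two classes, these fluctuations contract.

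\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The sum $x^1+x^2$ is multiplied by $1-\delta\beta$ at each step. For large $T_0$, it is therefore as small as we wish at all steps after $T_0/\delta$. For $w=x^1-x^2$, put
\[
m_1=w\cdot\mu_1,\qquad m_2=-w\cdot\mu_2,\qquad r=\tfrac12\|(I-P_\cS)w\|^2,\qquad q=\frac{\|w\|^2}{2\lambda}.
\]
The system \eqref{eq:full} closes on $(m_1,m_2,r)$. It gives $\dot m_i=A(m_i,q)-\omega m_i$, with the same $\omega=\beta+\Tr\cH/\lambda$ for $i=1,2$. Use the coordinates $m=(m_1+m_2)/2$, $r$ and $\Delta=m_1-m_2$. On the plane $\Delta=0$ the system is \eqref{eq:planar}. Since $A$ is decreasing in its first argument, $|\Delta(t)|\le e^{-\beta t}|\Delta(0)|$.

Let $\cK$ and $\cU$ be as in Section~\ref{sec:main}. The time-one flow maps $\cK$ into its interior. By continuity and the contraction of $\Delta$, for small $\varrho>0$ it maps $\cK_\varrho=\cK\times[-\varrho,\varrho]$ to a compact subset of the interior of $\cK_\varrho$. At intermediate times, its distance from $\cK\times\{0\}$ tends to zero with $\varrho$.

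With probability $1-o_d(1)$, SGD is in $\cK_\varrho$ at step $\lfloor T_0/\delta\rfloor$. Apply Lemma~\ref{lem:track} with small $\varepsilon$, and take $\zeta\le1$. From any point of $\cK_\varrho$, except with probability $e^{-2\zeta d}$, SGD is again in $\cK_\varrho$ after $\lfloor1/\delta\rfloor$ steps, and its statistics stay in $\cU$ in between. By the Markov property and a union bound, with probability $1-o_d(1)$ the statistics stay in $\cU$ up to step $e^{\zeta d}$. The estimates of Section~\ref{sec:main} then apply at all these steps.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BGHJ} G. Ben Arous, R. Gheissari, J. Huang and A. Jagannath. Spectral alignment of stochastic gradient descent for high-dimensional classification tasks. arXiv:2310.03010.
\bibitem{BGHJ2} G. Ben Arous, R. Gheissari, J. Huang and A. Jagannath. Local geometry of high-dimensional mixture models: Effective spectral theory and dynamical transitions. arXiv:2502.15655.
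\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030.
\bibitem{CWS} E. Collins-Woodfin and I. Seroussi. Exact dynamics of multi-class stochastic gradient descent. arXiv:2510.14074.
\bibitem{DMS} P. De Maesschalck and S. Schecter. The entry--exit function and geometric singular perturbation theory. \emph{J. Differential Equations} 260 (2016).
\bibitem{Deng} S. Deng, B. Liao, Z. Ouyang, T. Pang, M. Song and Y. Yang. Suspicious alignment of SGD: A fine-grained step size condition analysis. arXiv:2601.11789.
\bibitem{DDB} A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48 (2020).
\bibitem{GRD} G. Gur-Ari, D. A. Roberts and E. Dyer. Gradient descent happens in a tiny subspace. arXiv:1812.04754.
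\bibitem{Kalra} D. S. Kalra and M. Barkeshli. Why warmup the learning rate? Underlying mechanisms and improvements. \emph{NeurIPS} (2024).
\bibitem{KTR} M. K\"uhn, Y. Thelge and B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
\bibitem{Lobacheva} E. Lobacheva, M. Kodryan, N. Chirkova, A. Malinin and D. Vetrov. On the periodic behavior of neural network training with batch normalization and weight decay. arXiv:2106.15739.
\bibitem{Meng} S. Y. Meng, A. Orvieto, D. Y. Cao and C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033.
\bibitem{SaadSolla} D. Saad and S. A. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E} 52 (1995).
\bibitem{Sagun} L. Sagun, U. Evci, V. U. G\"uney, Y. Dauphin and L. Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454.
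\end{thebibliography}
\end{document}
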